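# Grokking Curves from a Change of Basis: Universality of the Population-Null Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model that is linear in its parameters, a perturbation that changes no prediction has no effect on later generalization. We ask how much such a perturbation can do in a deep network trained with weight decay, and show that it can dictate the whole grokking curve. Take a deep linear network that fits a set of linear measurements, and any continuous path of interpolating matrices starting at its current product. If the network is sufficiently wide and deep and its layers have full rank, a change of basis in the hidden layers makes subsequent training follow that path to any accuracy. Depth eight suffices for generic square matrix sensing in every dimension. For scalar regression, depth three suffices and is optimal, and we determine the closure of the set of trajectories on the infinite time axis. An exact discrete-time counterpart holds for heavy ball from almost every initialization. For ReLU networks, a function-preserving enlargement by three layers realizes any continuous path of interpolating functions.

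## 1 Introduction

Grokking is an improvement in test error that arrives long after the training data have been fitted (Power et al., 2022). Under small weight decay, this late phase is a slow motion through the set of interpolating weights (Boursier et al., 2025). For models linear in their parameters, Kim (2026) splits the directions of this motion as

$$\operatorname{Ker}G_N=\mathcal S\oplus\mathcal N_{\rm pop},$$

where $G_N$ is the empirical Gram matrix, $\mathcal N_{\rm pop}$ consists of the directions that change no prediction, and $\mathcal S$ is the grokking subspace. Both parts contract on the weight-decay clock, but only $\mathcal S$ reaches the population risk. The validity of this "gauge control" in nonlinear models is left open there.

Some dependence on the gauge is to be expected in deep networks. Gradient descent is not invariant under rescaling of neurons (Neyshabur et al., 2015), and imbalance between layers changes its implicit bias (Azulay et al., 2021; Kunin et al., 2024). We ask for the full extent of the dependence:

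> Fix the data and the function that a network computes now. Which futures can be obtained by changing only the way the weights represent that function?

One might expect few. The weight norm decreases along the slow motion, and all layer imbalances decay at one common rate (Kunin et al., 2021). Nevertheless, essentially every future that continues to fit the data can be obtained, even in a linear network.

We prove:

- an exact statement for heavy ball: in a three-layer regression network of width $n$, one population-null translation prescribes the unobserved part of the predictor at any $n-1$ later iterations, without altering any training prediction (Theorem 3);
- a characterization of the slow trajectories of three-layer regression, for which the only constraint is convergence to the minimum-norm interpolator (Theorem 6);
- universality for arbitrary linear measurements with nonzero labels, within the gauge orbit of a given network (Theorem 8, Corollary 9), together with obstructions at small depth (Propositions 10 and 11);
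- universality for ReLU networks on any dataset with nonconstant labels (Theorem 12).

**Scope.** We treat full-batch training on the squared loss. Theorem 3 holds at fixed hyperparameters. The other results concern the small-weight-decay flow and transfer to heavy ball on bounded intervals of slow time. The changes of basis that we construct can be very ill conditioned. Proposition 10(ii) gives an effect at ordinary weight scales.

## 2 Setup: Gauge Orbits and the Slow Flow

### 2.1 Model, Loss, and Gauge

A linear network of depth $L$ and hidden width $n$ has parameters $\theta=(W_1,\dots,W_L)$ and product $M(\theta)=W_L\cdots W_1\in\mathbb R^{p\times q}$. The data are linearly independent matrices $A_1,\dots,A_N$, with $N<pq$, and a label vector $y\neq0$. Put

$$\mathcal A(M)=(\langle A_i,M\rangle)_{i\le N},\qquad F(\theta)=\mathcal A(M(\theta)),\qquad \mathcal L_N=\tfrac1{2N}\|F-y\|^2 .$$

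We write $J$ for the Jacobian of $F$, $G_N=J^\top J/N$, and $\mathcal I=\{M:\mathcal A(M)=y\}$.

*Regression* is the case $p=1$. There $M=w^\top$ and $\mathcal A(M)=Xw$. We let $w_{\min}=X^+y$, and $\Pi$ is the orthogonal projection onto $\operatorname{Ker}X$.

A *gauge transformation* is a map $W_l\mapsto g_lW_lg_{l-1}^{-1}$ with $g_1,\dots,g_{L-1}\in GL_n$ and with $g_0,g_L$ equal to the identity. It preserves $M$, so its infinitesimal generators lie in $\mathcal N_{\rm pop}$. A factorization has *full rank* if $W_1$ is injective, $W_L$ is surjective, and the other layers are invertible.

**Lemma 1 (One orbit).** *Two full-rank factorizations of the same matrix, with the same depth and width, differ by a gauge transformation.*

This is standard linear algebra, and Appendix A.1 includes a proof.

### 2.2 Heavy Ball and Its Slow Limit

Training uses heavy ball with coupled weight decay,

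$$v_{k+1}=\beta v_k-\eta\bigl(\nabla\mathcal L_N(\theta_k)+\lambda\theta_k\bigr),\qquad\theta_{k+1}=\theta_k+v_{k+1},\qquad v_0=0. \tag{1}$$

The *slow flow* is $\dot\theta=-\Pi_N(\theta)\theta$ on $\{F=y\}$, where $\Pi_N$ projects onto $\operatorname{Ker}J$. It is defined as long as $J$ has rank $N$.

**Lemma 2 (Transfer to iterations).** *Suppose the slow flow from $\theta_0$ exists on $[0,T]$ and $F$ is smooth near it. Fix $\beta\in[0,1)$ and $\eta>0$ with $\eta\|G_N\|<2(1+\beta)$ along the flow, and put $t_k=\eta\lambda k/(1-\beta)$. As $\lambda\to0$, uniformly for $t_k\le T$,*

$$\theta_k=\theta(t_k)+O(\lambda),\qquad \mathcal L_N(\theta_k)=O(\lambda^2).$$

This is a discrete version of the reduction of Boursier et al. (2025), proved in Appendix A.2.

We say that $\theta$ *follows* a path $\Gamma$ *within* $\varepsilon$ if the slow flow from $\theta$ exists on the domain of $\Gamma$ and $\sup_t\|M(\theta(t))-\Gamma(t)\|<\varepsilon$.

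## 3 Exact Theory for Three-Layer Regression

Write a three-layer regression network as $x\mapsto b^\top SWx$. Then $w=W^\top a$ with $a=S^\top b$. The weights $W\Pi$ never meet the data, so they decay exactly like the null modes of a linear model. However, they are read out through $a_k$, which moves.

**Theorem 3 (Exact control of $n-1$ iterates).** *Let $0<\eta\lambda<(1-\sqrt\beta)^2$. For almost every $\theta_0$, the trajectory of (1) has the following property. Given any $k_0<k_1<\dots<k_{n-1}$ and any $z_1,\dots,z_{n-1}\in\operatorname{Ker}X$, there is a unique matrix $Z$ with $ZX^\top=0$ such that adding $Z$ to $W$ at iteration $k_0$*

1. *leaves $w_{k_0}$ unchanged;*
2. *leaves the training predictions $Xw_k$ unchanged for every $k$;*
3. *gives $\Pi w_{k_i}=z_i$ for $1\le i<n$.*

*Proof.* Define $c_{-1}=c_0=1$ and $c_{k+1}=(1+\beta-\eta\lambda)c_k-\beta c_{k-1}$. The characteristic roots satisfy $0\le\rho_1<\rho_0<1$. Since $c_{k+1}-\rho_1c_k=\rho_0(c_k-\rho_1c_{k-1})>0$, every $c_k$ is positive.

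Translating $W$ by a multiple of $Z$ changes neither $\mathcal L_N$ nor its gradient. Hence for $k\ge k_0$ the perturbed trajectory is $(W_k+c_{k-k_0}Z,\,S_k,\,b_k)$, and its predictor is

$$w_k+c_{k-k_0}Z^\top a_k .$$

This proves (2). Conditions (1) and (3) prescribe $Z^\top a_{k_0},\dots,Z^\top a_{k_{n-1}}\in\operatorname{Ker}X$. It therefore suffices to show that these $n$ vectors $a_{k_i}$ are independent.

Their determinant is a polynomial in $\theta_0$. Put $g=X^\top y/N\ne0$ and evaluate it at

$$S_0=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad b_0=\delta\mathbf 1,\qquad W_0=b_0g^\top/\|g\|.$$

For fixed $k$, induction in (1) gives, as $\delta\to0$,

$$S_k=c_kS_0+O(\delta^2),\qquad (b_k)_j=\delta p_k(\sigma_j)+O(\delta^3),\qquad W_k=b_kg^\top/\|g\|+O(\delta^3),$$

where $p_{-1}=p_0=1$ and

$$p_{k+1}(\sigma)=\bigl(1+\beta-\eta\lambda+\eta\|g\|c_k\sigma\bigr)p_k(\sigma)-\beta p_{k-1}(\sigma).$$

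Thus $\deg p_k=k$ and $(a_k)_j=\delta c_k\sigma_jp_k(\sigma_j)+O(\delta^3)$. Polynomials of distinct degrees are independent, so the determinant is nonzero for suitable $\sigma_j$ and small $\delta$. Its zero set is therefore null. A countable union over the choices of iterations completes the proof. ∎

Theorem 3 gives no control between the chosen iterations. It also relies on weights that the data never reach, and generic matrix sensing has none. The next two sections remove both restrictions.

## 4 Gauge Transformations as Learning Rates

This section applies to linear networks. It also applies to ReLU networks without hidden biases, near parameters at which no training preactivation vanishes. In both cases $F$ is positively homogeneous of degree $L$, so $J\theta=Ly$ on $\{F=y\}$.

For a diagonal matrix $D\succeq0$, define the *$D$-flow*

$$\dot\theta=-\theta+L\,DJ^\top(JDJ^\top)^{-1}y, \tag{2}$$

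on the open set where $JDJ^\top$ is invertible. It preserves $\{F=y\}$ and is unchanged when $D$ is multiplied by a positive number. The slow flow is the case $D=I$.

Assign an exponent $e(u)$ to each hidden unit, and exponent zero to the inputs and outputs. Rescale the activation of each unit by $\Lambda^{e(u)}$, compensating in its outgoing weights. This preserves the network function. The *drop* of a weight is $e(\text{source})-e(\text{target})$.

**Lemma 4 (Freezing).** *Expressed in the original coordinates, the slow flow of the rescaled network is the $D$-flow with $D=\operatorname{diag}(\Lambda^{2\,\mathrm{drop}})$.*

*Let $D_0$ be the coordinate projection onto the weights of maximal drop. If the $D_0$-flow exists on $[0,T]$, then so does the $D$-flow for large $\Lambda$, and it converges uniformly to the $D_0$-flow as $\Lambda\to\infty$.*

*Proof.* The rescaled weights $\tilde\theta$ satisfy $\theta=R\tilde\theta$ with $R=\operatorname{diag}(\Lambda^{\mathrm{drop}})$. From $F(\tilde\theta)=F(R\tilde\theta)$ we get $J(\tilde\theta)=J(\theta)R$. Multiplying the slow flow of $\tilde\theta$ by $R$ gives (2) with $D=R^2$. Finally $D/\|D\|\to D_0$, and solutions depend continuously on $D$. ∎

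Weights of smaller drop are *frozen* in the limit: they still decay, but they no longer respond to the data. To solve (2), we remove the decay by an exponential change of scale.

**Lemma 5 (Ascent curves).** *Fix $\nu\in\mathbb R^N$. Suppose that $\vartheta'(\xi)=DJ(\vartheta)^\top\nu$, that $JDJ^\top$ is invertible along $\vartheta$, and that*

$$F(\vartheta(\xi))=m(\xi)\,y,\qquad m(0)=1,\qquad m'>0 .$$

*Define $\xi(t)$ by $m(\xi(t))=e^{Lt}$. Then $\theta(t)=e^{-t}\vartheta(\xi(t))$ is the $D$-flow from $\vartheta(0)$. Its network function is that of $\vartheta(\xi(t))$ divided by $m(\xi(t))$.*

*Proof.* By homogeneity, $F(\theta(t))=y$ and $\dot\theta+\theta=DJ(\theta)^\top\tilde\nu(t)$ for some $\tilde\nu(t)$. Applying $J$ and using $J\dot\theta=0$ gives $JDJ^\top\tilde\nu=Ly$. ∎

## 5 Prescribing the Grokking Curve

### 5.1 Regression, for All Time

**Theorem 6 (All three-layer trajectories).** *Consider regression at depth three.*

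1. *Every slow trajectory exists on $[0,\infty)$ and satisfies $w(t)\to w_{\min}$.*
2. *Conversely, let $\Gamma:[0,\infty)\to\mathcal I$ be continuous with limit $w_{\min}$, and let $\varepsilon>0$. For all sufficiently large $n$, every full-rank factorization of $\Gamma(0)$ has a gauge transform that follows $\Gamma$ within $\varepsilon$.*

*Proof.* (1) On $\{F=y\}$ we have $a\ne0$, so the derivative of $F$ in $W$ is onto. The slow flow is therefore the gradient flow of $\|\theta\|^2/2$ on a closed submanifold. It is bounded, and its limit points satisfy $\theta\in\operatorname{Ran}J^\top$. At such a point $W=a\nu^\top X$ for some $\nu$. Hence $\Pi w=0$ and $w=w_{\min}$.

(2) By Lemma 1, it is enough to construct one full-rank factorization that follows $\Gamma$.

*Step 1: exponential sums.* The functions $e^{-\alpha t}$ with $3/2\le\alpha<3$ span a dense subspace of $C_0[0,\infty)$. Indeed, a finite measure that annihilates them has a Laplace transform vanishing on an interval, and so is zero. We can therefore approximate $\Gamma-w_{\min}$ uniformly, and exactly at $t=0$, by

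$$z(t)=\sum_{j=1}^{\ell}z_je^{-3t+3\sigma_jt/2},\qquad z_j\in\operatorname{Ker}X,\quad 0<\sigma_j\le\sigma_1=1 .$$

*Step 2: an invariant family.* Put $\mu=\|w_{\min}\|$ and $\hat w=w_{\min}/\mu$, and choose $\nu$ with $X^\top\nu=\hat w$. On the first $\ell$ units of each hidden layer take

$$b=h,\qquad S=S^\top\succ0,\qquad W=h\hat w^\top+Z,\qquad ZX^\top=0 .$$

On the remaining $n-\ell\ge q$ units take $b=0$, $S=I$, and a block of $W$ with kernel $\mathbb R\hat w$. With $S$ block diagonal, this factorization has full rank.

Give the two hidden layers exponents $-1$ and $+1$. Up to a scalar, $D$ equals $1$ on $W$ and $b$, and equals $\kappa=\Lambda^{-6}$ on $S$. The ascent equation fixes $Z$ and the extra units, and reduces to

$$h'=Sh,\qquad S'=\kappa hh^\top . \tag{3}$$

The output is $(h^\top Sh)\hat w+Z^\top Sh$, and $JDJ^\top\succeq\|Sh\|^2XX^\top\succ0$. If $h^\top Sh=\mu$ initially, Lemma 5 applies with $m=h^\top Sh/\mu$ and gives

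$$w(t)=w_{\min}+Z^\top Sh/m .$$

*Step 3: the case $\kappa=0$.* Let $\pi$ be a probability vector with positive entries. Take $S(0)=\operatorname{diag}(\sigma_j)$ and $h_j(0)=\sqrt{\mu\pi_j/\sigma_j}$, and let row $j$ of $Z$ be $z_j^\top/(\sigma_jh_j(0))$. Then

$$m=\sum_j\pi_je^{2\sigma_j\xi},\qquad w(t)-w_{\min}=e^{-3t}\sum_jz_je^{\sigma_j\xi(t)} .$$

Since $e^{3t}\le e^{2\xi(t)}\le e^{3t}/\pi_1$, the last expression converges to $z(t)$ uniformly on $[0,\infty)$ as $\pi_1\to1$. Fix $\pi_1$ sufficiently close to one.

*Step 4: small $\kappa>0$.* Continuous dependence handles bounded intervals of $t$. For late times, consider the Rayleigh quotient $r=h^\top Sh/\|h\|^2$, with initial value $r_0\le1$. By (3) and Cauchy–Schwarz,

$$r'=\kappa\|h\|^2+2\Bigl(\frac{\|Sh\|^2}{\|h\|^2}-r^2\Bigr)\ge\kappa\|h\|^2 .$$

Hence $\|S\|\le1+\kappa\int\|h\|^2\le1+r-r_0\le r/r_0$. Using $\|Sh\|^2\le\|S\|\,h^\top Sh$, we obtain

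$$\|w(t)-w_{\min}\|\le\frac{\mu\|Z\|}{\sqrt{r_0}\,\|h\|}. \tag{4}$$

The right side decreases in time, because $(\|h\|^2)'=2\mu m>0$.

Moreover, $m\to\infty$ on the maximal interval of (3), so $t$ covers $[0,\infty)$. If that interval is infinite, this follows from $m'\ge2r_0m$. If it is finite, then $\|h\|\to\infty$, and $\mu m\ge r_0\|h\|^2$.

For $\kappa=0$ the bound (4) tends to zero. Choose $T$ so that this bound at time $T$, and $\|\Gamma(t)-w_{\min}\|$ for all $t\ge T$, are below $\varepsilon/3$. The bound at time $T$ persists for small $\kappa$, and monotonicity controls all later times. ∎

### 5.2 Arbitrary Linear Measurements

In general the data reach every weight, and parallel paths through the network interact. We separate the paths by training each in its own layers. The following lemma keeps their number, and hence the depth, independent of the curve to be followed.

**Lemma 7 (Three cones).** *Let $B_0,\dots,B_\ell\in\mathbb R^{p\times q}$ satisfy $\langle Y,B_j\rangle>0$. There are matrices $P_\alpha\in\mathbb R^{p\times s}$ and $Q_\alpha\in\mathbb R^{s\times q}$, $1\le\alpha\le C$, and symmetric matrices $\Omega_{\alpha j}\succ0$ such that*

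$$P_\alpha^\top YQ_\alpha^\top=I_s,\qquad B_j=\sum_{\alpha=1}^CP_\alpha\Omega_{\alpha j}Q_\alpha ,$$

*and such that $P_\alpha^\top Y'Q_\alpha^\top=0$ for all $\alpha$ implies $Y'=0$. One can always take $(C,s)=(2pq-1,1)$. If $p=q=d$ and $Y$ is invertible, one can take $(C,s)=(3,d)$.*

The proof is in Appendix A.3. The number three appears because three conjugates of the strictly upper triangular matrices span all traceless matrices.

**Theorem 8 (Every path lies near a gauge orbit).** *Assume either that $L\ge4pq$, or that $L\ge8$, $p=q$, and some linear combination of the $A_i$ is invertible. Let $\Gamma:[0,T]\to\mathcal I$ be continuous and let $\varepsilon>0$.*

*For all sufficiently large $n$ and every full-rank factorization $\theta$ of $\Gamma(0)$, there is a nonempty open set of gauge transformations after which $\theta$ follows $\Gamma$ within $\varepsilon$.*

The invertibility condition holds for generic square measurements. For matrix completion it holds whenever the observed entries contain a perfect matching.

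*Proof.* Choose $\nu$ with $\nu^\top y>0$ and put $Y=\sum_i\nu_iA_i$. In the second case, choose $\nu$ so that $Y$ is also invertible.

*Step 1: the target curve.* By the Weierstrass theorem, approximate $\Gamma$ uniformly, and exactly at $t=0$, by

$$\Gamma_1(t)=\sum_{j=0}^\ell e^{jt/T}E_j,\qquad E_0\in\mathcal I,\quad E_1,\dots,E_\ell\in\operatorname{Ker}\mathcal A .$$

For small $\delta>0$ define

$$B_0=E_0-\ell\delta\,\Gamma(0),\quad\pi_0=1-\ell\delta,\qquad B_j=E_j+\delta\,\Gamma(0),\quad\pi_j=\delta\quad(j\ge1).$$

Then $\mathcal A(B_j)=\pi_jy$, so $\langle Y,B_j\rangle>0$. With $2\sigma_j=L+j/T$, put

$$\Phi(\xi)=\sum_je^{2\sigma_j\xi}B_j,\qquad m(\xi)=\sum_j\pi_je^{2\sigma_j\xi}. \tag{5}$$

We have $\mathcal A(\Phi)=my$ and $\Phi(0)=\Gamma(0)$. As $\delta\to0$, the solution of $m(\xi(t))=e^{Lt}$ tends to $t$, and $(\Phi/m)(\xi(t))\to\Gamma_1(t)$, both uniformly on $[0,T]$. Fix a sufficiently small $\delta$.

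*Step 2: the network.* Apply Lemma 7, noting that $C\ge3$. Let $V_\alpha$ be the vertical stack of the matrices $(\Omega_{\alpha j}/\sigma_j)^{1/2}$, $0\le j\le\ell$. Put $U_\alpha=V_\alpha^\top$ and $\Sigma=\operatorname{diag}(\sigma_jI_s)$. Build $C$ parallel channels on disjoint hidden units, with channel $\alpha$ laid out as follows.

| layer | $1$ | $\alpha+1$ | $\alpha+2$ | $C+\alpha+1$ | $L$ | all others |
|---|---|---|---|---|---|---|
| block | $Q_\alpha$ | $V_\alpha$ | $\Sigma$ | $U_\alpha$ | $P_\alpha$ | identity |

This is possible since $L\ge2C+2$, provided $n\ge Cs(\ell+1)$. All remaining weights are zero. The product is $\sum_\alpha P_\alpha U_\alpha\Sigma V_\alpha Q_\alpha=\Gamma(0)$.

Give exponent $+1$ to the source units of each $V_\alpha$ and $U_\alpha$, exponent $-1$ to their target units, and exponent zero to all other units. These assignments do not conflict, because $V_\alpha$ and $U_\alpha$ are not in consecutive layers. Each layer contains at most one of these $2C$ blocks. Hence the maximal drop is $2$, and it is attained exactly on their entries. In particular, all weights between different channels are frozen.

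*Step 3: the exact solution.* With the frozen weights fixed, $\nu^\top F=\sum_\alpha\operatorname{tr}(U_\alpha\Sigma V_\alpha)$. The ascent equation for $D_0$ is therefore

$$V_\alpha'=\Sigma U_\alpha^\top,\qquad U_\alpha'=V_\alpha^\top\Sigma .$$

Its solution is $V_\alpha(\xi)=U_\alpha(\xi)^\top=e^{\xi\Sigma}V_\alpha(0)$, and the resulting product is exactly $\Phi(\xi)$.

To check invertibility, suppose $D_0J^\top\nu'=0$ and put $Y'=\sum_i\nu_i'A_i$. The $U_\alpha$ component reads $P_\alpha^\top Y'Q_\alpha^\top V_\alpha^\top\Sigma=0$. Since $V_\alpha^\top\Sigma$ has rank $s$, Lemma 7 gives $Y'=0$, hence $\nu'=0$.

Lemmas 5 and 4 now show that, for large $\Lambda$, the rescaled network follows $\Gamma$ within $\varepsilon$. By continuous dependence, so does every nearby factorization of $\Gamma(0)$.

*Step 4: entering the orbit.* Take $n\ge p+q$. The range of $W_L\cdots W_2$ is $\sum_\alpha\operatorname{Ran}P_\alpha$, because $U_\alpha\Sigma V_\alpha\succ0$. This sum is $\mathbb R^p$, since otherwise some rank-one $Y'$ would contradict Lemma 7.

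Perturb $W_2,\dots,W_L$ slightly so that they have full rank. The solutions $W_1$ of $W_L\cdots W_2W_1=\Gamma(0)$ form an affine space that passes close to the old $W_1$. This space contains an injective matrix, because $\dim\operatorname{Ker}(W_L\cdots W_2)\ge q$. Injective matrices are therefore dense in it.

Thus some full-rank factorization follows $\Gamma$ within $\varepsilon$. Lemma 1 places it in the orbit of $\theta$, and continuous dependence gives openness. ∎

**Remark (Width and labels).** If $\Gamma$ is $K$-Lipschitz, Jackson's theorem gives $\ell=O(1+KT/\varepsilon)$. At depth eight, width $O(d(1+KT/\varepsilon))$ then suffices. The standing assumption $y\ne0$ is necessary, since for $y=0$ equation (2) gives $M(t)=e^{-Lt}M(0)$ in every gauge.

**Corollary 9 (Any grokking curve).** *In the setting of Theorem 8, let $\mathcal L_{\rm pop}$ be a positive definite quadratic form in $M-M_\star$, where $M_\star\in\mathcal I$. Let $M_0\in\mathcal I$, and let $g:[0,T]\to[0,\infty)$ be continuous with $g(0)=\mathcal L_{\rm pop}(M_0)$.*

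*Every sufficiently wide full-rank factorization of $M_0$ has a gauge transform with the following property. For every $\beta\in[0,1)$, all sufficiently small $\eta$, and then all sufficiently small $\lambda$, heavy ball satisfies*

$$\boxed{\ \Bigl|\mathcal L_{\rm pop}(\theta_k)-g\Bigl(\frac{\eta\lambda k}{1-\beta}\Bigr)\Bigr|<\varepsilon,\qquad\mathcal L_N(\theta_k)=O(\lambda^2),\qquad 0\le k\le\frac{(1-\beta)T}{\eta\lambda}.\ }$$

*Proof.* Write $M_0=M_\star+\sqrt{g(0)}\,E$, where $E\in\operatorname{Ker}\mathcal A$ and $\mathcal L_{\rm pop}(M_\star+E)=1$. Apply Theorem 8 to $\Gamma(t)=M_\star+\sqrt{g(t)}\,E$, and then Lemma 2. ∎

A change of basis can thus set the time and the abruptness of grokking. It can also make the network find and lose the teacher any prescribed number of times, all at negligible training loss.

### 5.3 What Shallow Networks Can and Cannot Do

For two-layer regression write $w=W^\top a$. Put $Z=W\Pi$ and $H=W\hat X^\top$, where the rows of $\hat X$ are an orthonormal basis of the row space of $X$. A subscript $0$ denotes the initial value.

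**Proposition 10 (Depth two).**

*(i) Along the slow flow, $\Pi w(t)$ stays in a subspace of dimension at most $N+1$. Hence Theorem 6(2) fails at depth two when $q\ge2N+2$.*

*(ii) Fix $(a_0,H_0)$ with $s_0:=\min_{\|u\|=1}\|H_0u\|>\|a_0\|$, and let the rows of $Z_0$ be i.i.d. centered isotropic Gaussian vectors in $\operatorname{Ker}X$. Replacing $Z_0$ by $a_0a_0^\top Z_0/\|a_0\|^2$ leaves $w(0)$ unchanged. It multiplies $\mathbb E\|w(t)-w_{\min}\|^2$ by a factor whose upper limit as $t\to\infty$ is at most*

$$\left(\frac{\|a_0\|+\|w_{\min}\|/\|a_0\|}{s_0-\|a_0\|}\right)^2 .$$

*Proof.* The flow is $\dot a=-a+H\nu$, $\dot H=-H+a\nu^\top$, $\dot Z=-Z$, where $\nu$ depends only on $(a,H)$. Thus $e^t[a,H]=[a_0,H_0]\,R(t)$ with

$$\dot R=R\begin{pmatrix}0&\nu^\top\\ \nu&0\end{pmatrix},\qquad R(0)=I.$$

The matrix $R$ lies in the identity component of the Lorentz group $O(1,N)$. Its first column gives

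$$e^ta(t)=a_0\cosh r(t)+H_0u(t)\sinh r(t),\qquad\|u(t)\|=1,\quad r(t)\ge0 .$$

Since $\Pi w=e^{-t}Z_0^\top a$, the first claim of (i) follows. A path whose null component visits $N+2$ orthonormal vectors cannot be followed within $(N+2)^{-1/2}$.

In (ii), the factor is $\cos^2\angle(a_0,a(t))$. We have $\|a(t)\|\ge\|w_{\min}\|/\|\theta_0\|$, so $r(t)\to\infty$. The bound follows from the formula for $a(t)$ and from $\|H_0^\top a_0\|=\|w_{\min}\|$. ∎

At the scales of fan-in initialization, $\|a_0\|\asymp1$ and $s_0\asymp\sqrt{n/q}$. For fixed data the factor is then $O(q/n)$. At these scales, nearly all of the late tail of a wide network comes from weights that were population-null when the slow phase began.

**Proposition 11 (Depth three is not universal for matrices).** *Let $L=3$ and $p=q=2$, with the single measurement $\operatorname{tr}M=1$. At no width does any factorization follow*

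$$\Gamma(t)=\tfrac12I+\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix},\qquad0\le t\le4\pi,$$

*within $1/2$.*

*Proof.* The flow is $\dot\theta=-\theta+\nu\nabla\operatorname{tr}M$ with $\nu>0$. Put $A=W_3W_3^\top$ and $B=W_1^\top W_1$. Both $\dot A+2A$ and $\dot B+2B$ equal $\nu(M+M^\top)$. Hence $A-B$ has a fixed unit eigenvector $u$, with eigenvalue $\gamma(t)$. Now

$$u^\top ABu=\|Bu\|^2+\gamma\,u^\top Bu=\|Au\|^2-\gamma\,u^\top Au,$$

which is nonnegative whatever the sign of $\gamma$. Also,

$$\dot M+3M=\nu\bigl[(W_2W_1)^\top W_2W_1+AB+W_3W_2(W_3W_2)^\top\bigr].$$

Therefore $e^{3t}u^\top M(t)u$ is nondecreasing. But $u^\top\Gamma(t)u$ takes the value $3/2$ and later the value $-1/2$. ∎

## 6 Nonlinear Extension

Consider fully connected scalar ReLU networks with input $(x,1)$ and no further biases. Call a network *regular* if none of its preactivations vanishes at a training input. Let $\mathcal K$ be a compact set containing the distinct training inputs $x_1,\dots,x_N$.

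**Theorem 12 (Any path of functions).** *Suppose the labels are not all equal, and let $f_0$ be a regular interpolating ReLU network of depth $L_0\ge2$. Let $t\mapsto f_t\in C(\mathcal K)$, $0\le t\le T$, be any continuous path of interpolating functions starting at $f_0$, and let $\varepsilon>0$.*

*There is a regular ReLU network of depth $L_0+3$ that equals $f_0$ on $\mathcal K$, and whose slow flow remains regular and satisfies*

$$\sup_{t\le T}\ \sup_{x\in\mathcal K}|f(x;\theta(t))-f_t(x)|<\varepsilon .$$

*Proof. Step 1: features.* Networks with one hidden ReLU layer are dense in $C(\mathcal K)$ (Leshno et al., 1993). After small changes of the biases, so is the linear space $\mathcal V$ of regular ones. Evaluation at the training inputs therefore maps $\mathcal V$ onto $\mathbb R^N$, and its kernel $\mathcal V_0$ is dense among the continuous functions vanishing at those inputs.

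A partition of unity in $t$ now approximates $f_t$ uniformly by a finite sum $f_0+\sum_az_a(t)\psi_a$, with $\psi_a\in\mathcal V_0$, $z_a$ continuous, and $z_a(0)=0$.

Since $y$ is not constant, there is $\nu$ with $\sum_i\nu_i=0$ and $\nu^\top y=1$. Choose $\chi_1,\dots,\chi_{N-1}\in\mathcal V$ whose evaluation vectors span $\nu^\perp$, and put $\phi=(f_0,\chi,\psi)$. The feature matrix $X$ of $\phi$ has rank $N$, with $Xe_1=y$ and $X^\top\nu=e_1$. Thus $w_{\min}=e_1$, and the approximating path is $w(t)=(1,0,z(t))$.

Steps 1–3 in the proof of Theorem 6 provide an ascent curve $(W(\xi),S,b(\xi))$, with $S$ frozen, that approximates any such path once it is extended to converge to $e_1$. Apply them after a linear change of time that replaces the clock $m=e^{3t}$ by $m=e^{(L_0+3)t}$.

*Step 2: realization.* Widen the hidden layers of $f_0$ so that they also carry the constant $1$ and the hidden units of $\chi$ and $\psi$. After the first layer, pass these units on with $1$ added, so that their preactivations are positive. Both $\phi$ and $1$ are then linear readouts of the last hidden layer.

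Append three hidden layers that carry $\phi$, $W\phi$ and $SW\phi$ respectively. Each contains a constant unit and, for each coordinate $s$, a pair of units $(B\pm s)/\sqrt2$. The offset $B$ is supplied by the preceding constant unit. The output $b^\top SW\phi$ is read from the differences of the last pairs, and at $\xi=0$ it equals $f_0$.

Take $B$ so large that all pairs are strictly active on $\mathcal K$ throughout the relevant compact interval of $\xi$. The new layers are then linear. An orthogonal change of coordinates turns each pair into a sum coordinate, equal to $B$, and a difference coordinate, equal to $s$.

*Step 3: freezing.* Give the pairs in the three new layers exponents $1$, $-1$ and $2$, and give every other unit exponent zero. The maximal drop is $2$. It is attained exactly on the weights from the first pairs to the second, and from the third pairs to the output.

In the rotated coordinates these weights are $W$, $b$, and some initially zero weights that enter or leave a sum coordinate. Those that enter one have zero gradient, because sum coordinates feed nothing. Those that leave one have gradient proportional to $B\sum_i\nu_i=0$.

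The curve of Step 1 is therefore an ascent curve of the ReLU network, and $JD_0J^\top\succeq\|S^\top b\|^2XX^\top\succ0$ along it. Lemmas 5 and 4 finish the proof. ∎

Lemma 2 transfers Theorem 12 to heavy ball.

## 7 Related Work and Limitations

**Slow dynamics after interpolation.** Boursier et al. (2025) derive the slow flow used here. Kim (2026) shows that population-null directions are inert in models linear in their parameters. For homogeneous networks, Kim (2027) shows that the function relaxes toward the predictor of its current tangent kernel. That paper also records the exact decay of unreached weights, which we use in Section 3. Theorem 8 shows that the evolving kernel is flexible enough for this relaxation law to exclude no continuous path of interpolators, up to arbitrarily small error.

**Dependence on the factorization.** Balanced linear networks obey a closed equation for their product (Arora et al., 2018). Azulay et al. (2021) and Kunin et al. (2024) analyze the effect of imbalance, and Zhao et al. (2022) move along symmetry orbits to accelerate optimization. The reading of rescalings as learning rates is familiar from work such as Neyshabur et al. (2015). We know of no earlier description of all the trajectories available on an orbit.

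**Prescribed curves.** Greenbaum et al. (1996) realize any nonincreasing GMRES convergence curve by choosing the linear system. Chen et al. (2021) shape generalization curves by choosing the feature distribution. Abbe and Sandon (2020) emulate learning algorithms with SGD on specially designed nonlinear networks. In Theorem 8 the data, the optimizer and the initial function are given, the architecture is a fully connected linear network, and only the hidden bases are chosen.

Two further ideas are borrowed. Reading a desired signal from an autonomous hidden state, as in Theorems 3 and 6, is the principle of reservoir computing (Jaeger, 2001). Removing weight decay by exponential rescaling, as in Lemma 5, appears in Li and Arora (2020).

**Limitations.** We give no bound on the condition number of the gauge transformation, and the admissible $\eta$ and $\lambda$ depend on it. Only Theorem 6 controls an infinite time interval, and it does so for the slow flow. Under the invertibility condition, the least universal depth lies between four and eight, and we have not determined it. The ReLU theorem enlarges the network, so it is not a statement about the rescaling orbit of the original weights. We report no experiments.

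## 8 Conclusion

In a deep network, a direction that changes no prediction now can determine the predictions made later. For sufficiently deep and wide linear networks, the weight-decay trajectories on a gauge orbit come arbitrarily close to any given continuous path of interpolators. A general law for the grokking time or the test-loss curve must therefore use information about the factorization, in addition to the data and the current function. The main quantitative question left open is how large the weights must be to produce a given number of transitions.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

Gauge both factorizations so that the middle layers are identities and $W_L=[I_p,0]$. The first layers then have the forms $\binom MK$ and $\binom M{K'}$, where $K$ and $K'$ are injective on $\operatorname{Ker}M$.

Choose $h\in GL_{n-p}$ with $hK=K'$ on $\operatorname{Ker}M$. Then $K'-hK=EM$ for some matrix $E$. Applying

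$$\begin{pmatrix}I_p&0\\E&h\end{pmatrix}$$

in every hidden layer carries the first factorization to the second. ∎

### A.2 Proof of Lemma 2

Work in a compact neighborhood of the slow trajectory on which the rank and step-size conditions hold. Put $r_k=F(\theta_k)-y$ and $s_k=(v_k,r_k)$. Taylor expansion gives

$$s_{k+1}=B(\theta_k)s_k+O(\lambda+\|s_k\|^2),$$

where $B(\theta)(v,r)=(v',\,r+Jv')$ and $v'=\beta v-\eta J^\top r/N$.

The eigenvalues of $B$ are $\beta$ and the roots of $\rho^2-(1+\beta-\eta h)\rho+\beta$, with $h$ ranging over the positive eigenvalues of $G_N$. All lie in the open unit disc. The solution $H(\theta)$ of $H-B^\top HB=I$ is therefore smooth and positive definite. In the associated norms,

$$\|s_{k+1}\|_{H(\theta_{k+1})}\le\varrho\,\|s_k\|_{H(\theta_k)}+O(\lambda+\|s_k\|^2)$$

for a uniform $\varrho<1$. Since $s_0=0$, induction gives $s_k=O(\lambda)$ while the iterates remain in the neighborhood.

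Put $u_k=\Pi_N(\theta_k)v_k$. Then

$$u_{k+1}=\beta u_k-\eta\lambda\,\Pi_N(\theta_k)\theta_k+O(\lambda^2).$$

The corrected iterate $x_k=\theta_k-J(\theta_k)^+r_k+\frac\beta{1-\beta}u_k$ is within $O(\lambda)$ of $\theta_k$ and satisfies

$$x_{k+1}-x_k=\frac{u_{k+1}-\beta u_k}{1-\beta}+O(\lambda^2)=-\frac{\eta\lambda}{1-\beta}\,\Pi_N(x_k)x_k+O(\lambda^2).$$

This is Euler's scheme for the slow flow, with local error $O(\lambda^2)$. The discrete Grönwall inequality gives an $O(\lambda)$ error for $t_k\le T$. In particular, the iterates never leave the neighborhood. ∎

### A.3 Proof of Lemma 7

We use the following fact twice. If linear maps $\Psi_\tau$ converge to a surjection $\Psi_0$ and $\Psi_0x=B$, then for small $\tau$ the map $\Psi_\tau$ is surjective and there are $x_\tau\to x$ with $\Psi_\tau x_\tau=B$.

*General $Y$.* The hyperplane $Y^\perp$ has a basis $E_1,\dots,E_{pq-1}$ of rank-one matrices. To see this, change bases so that $Y=\sum_{i\le r}e_ie_i^\top$. Take all matrix units outside the support of $Y$, together with $(e_1+e_i)(e_1-e_i)^\top$ for $2\le i\le r$.

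Choose $E_0=u_0v_0^\top$ with $\langle Y,E_0\rangle>0$. Each $B_j$ is a combination of the $2pq-1$ matrices $E_0,\pm E_1,\dots,\pm E_{pq-1}$ with strictly positive coefficients.

Every $uv^\top\in Y^\perp$ is a limit of rank-one matrices that pair positively with $Y$. If $Yv\ne0$, perturb $u$ along $Yv$. If $Y^\top u\ne0$, perturb $v$ along $Y^\top u$. If both vanish, perturb $(u,v)$ along $(u_0,v_0)$.

After sufficiently small perturbations, the family still spans and still represents each $B_j$ with positive coefficients. Normalize its members as $P_\alpha Q_\alpha$ with $P_\alpha^\top YQ_\alpha^\top=1$. Spanning gives the final property.

*Invertible $Y$.* For any invertible $P_\alpha$, put $Q_\alpha=P_\alpha^{-1}Y^{-\top}$. The normalization and the final property then hold. It remains to write each matrix $B_jY^\top$, which has positive trace, as $\sum_\alpha P_\alpha\Omega_{\alpha j}P_\alpha^{-1}$.

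Let $\mathfrak n$ be the space of strictly upper triangular matrices. Take $R_1=I$, let $R_2$ reverse the order of the coordinates, and let $R_3$ be invertible with first column $\mathbf 1$. If $\operatorname{tr}(ET)=0$ for all $T\in R_\alpha\mathfrak nR_\alpha^{-1}$, then $R_\alpha^{-1}ER_\alpha$ is upper triangular. If this holds for all three $\alpha$, then $E$ is diagonal and has $\mathbf 1$ as an eigenvector, so $E$ is scalar. The three spaces therefore span the traceless matrices, and

$$\Psi_0(a,T_1,T_2,T_3)=3aI+\sum_\alpha R_\alpha T_\alpha R_\alpha^{-1}$$

maps $\mathbb R\times\mathfrak n^3$ onto $\mathbb R^{d\times d}$.

Let $\Delta=\operatorname{diag}(\tau,\tau^2,\dots,\tau^d)$ and $P_\alpha=R_\alpha\Delta$, and put

$$\Omega_\alpha=aI+\Delta^{-1}T_\alpha\Delta+(\Delta^{-1}T_\alpha\Delta)^\top .$$

As $\tau\to0$, we have $\Omega_\alpha=aI+O(\tau)$ and $\Delta\Omega_\alpha\Delta^{-1}=aI+T_\alpha+O(\tau^2)$. The linear maps $\Psi_\tau=\sum_\alpha P_\alpha\Omega_\alpha P_\alpha^{-1}$ thus converge to $\Psi_0$.

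Each $B_jY^\top$ consequently has bounded preimages under $\Psi_\tau$ with $a\to\langle Y,B_j\rangle/(3d)>0$. For one sufficiently small $\tau$, all the corresponding matrices $\Omega_{\alpha j}$ are positive definite. ∎
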